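# Overlapping Neighborhoods Restore the Sample Size Barrier: Nearly Tight Loss Bounds for DAC-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAC-MDP of Shrestha et al. plans in a model that averages the $k$ recorded transitions nearest to each state-action pair. At effective horizon $H$, its published guarantee has a sampling term of order $H^2/\sqrt k$. A tabular model with $k$ samples per pair loses only $\tilde O(\sqrt{H^3/k})$. We determine how much of this gap can be closed, for bounded rewards and independent transitions from fixed source points. When neighborhood averages are unbiased and the distance cost is constant, the worst-case loss of the DAC-MDP policy is
$$\min\Big\{H,\ \sqrt{H^3/k}+H^{5/2}/k\Big\},$$
up to factors polylogarithmic in $H$, $k$ and the number of neighborhoods. The term $H^{5/2}/k$ arises because one transition can belong to several neighborhoods. It raises the number of neighbors needed for a non-trivial guarantee from about $H$ to about $H^{3/2}$. The hard instance lies in the plane, has two actions, and works for every cost factor. We also show that under the original Lipschitz hypothesis alone, the order $H^2/\sqrt k$ cannot be improved.

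## 1 Introduction

Solving an empirical model is a statistically optimal way to learn a tabular policy. With $k$ independent samples per state-action pair, the loss is $\tilde O(\sqrt{H^3/k})$. Agarwal et al. (2020) proved this for $k\gtrsim H^2$, a restriction that became known as the sample size barrier. Li et al. (2020) removed it by perturbing rewards, and Zurek & Chen (2024) removed it for the unmodified planner.

Shrestha et al. (2021) carry tabular planning over to continuous representations. Their Deep Averagers with Costs MDP (DAC-MDP) gives each pair the $k$ nearest transitions in a dataset and charges a cost for their distance. Their bound on the loss has a Lipschitz term for the bias of these neighbors and a sampling term of order $H^2/\sqrt k$. One might expect that, once the bias is removed, $k$ neighbors are as good as $k$ tabular samples. Each pair then has an unbiased model built from $k$ independent outcomes.

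Our main result is that this expectation fails. A recorded transition can lead to states whose neighborhoods contain that same transition. The planner then uses one outcome both to predict where it will land and to value the landing place. We construct an unbiased instance where this causes a loss of order $\min\{H,H^{5/2}/(k\ln^2H)\}$. For $k=H^a$ with $1<a<2$, this exceeds the tabular rate by a power of $H$. The barrier at $k\approx H^2$ is therefore real for DAC-MDPs.

Our second result is an upper bound that matches up to logarithms. It rests on a variance-dependent stability inequality for the solution of a DAC-MDP.

Finally, we return to the original hypothesis. The published proof applies Hoeffding's inequality to a value function computed from the same samples. Our upper bound accounts for this dependence and recovers the sampling term $H^2/\sqrt k$ up to logarithms. A second example shows that this order is necessary even when the Lipschitz term is arbitrarily small.

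All our lower bounds concern the DAC-MDP policy, not arbitrary algorithms.

## 2 Formal Preliminaries

We consider an MDP with states $\mathcal S\subseteq\mathbb R^d$, a finite action set $\mathcal A$, rewards in $[-1,1]$ and discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. The *outcome* $(r,s')$ of a pair $(s,a)$ has law $P_{s,a}$, and $Pf$ denotes the mean of $f$ under $P$. The true Bellman operator is $B$.

Fix a set $\mathcal X\subseteq\mathcal S$ that contains every possible next state; $\mathcal X=\mathcal S$ is allowed. Suprema and infima range over $\mathcal X$ or $\mathcal X\times\mathcal A$.

The dataset has $N$ fixed *sources* $(s_i,a_i)$ and independent outcomes $Z_i=(r_i,s_i')$ with laws $P_i=P_{s_i,a_i}$. The set $kNN(s,a)$ indexes the $k$ sources with action $a$ nearest to $s$, with ties broken by index. Their mean distance from $s$ is $\bar d(s,a)$, and $\bar d_{\max}=\sup\bar d$. Let $M$ be the number of distinct sets $kNN(s,a)$.

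For a cost factor $C\ge0$, the DAC-MDP solution satisfies
$$\tilde Q(s,a)=\frac1k\sum_{i\in kNN(s,a)}f(Z_i)-C\,\bar d(s,a),\qquad f(r,s')=r+\gamma\tilde V(s'),$$
where $\tilde V(s)=\max_a\tilde Q(s,a)$. Let $\tilde\pi$ be any deterministic greedy policy, and let
$$\mathrm{Loss}=\sup_s\big(V^*(s)-V^{\tilde\pi}(s)\big)\le 2H .$$

Theorem 3.1 of Shrestha et al. states that if $B[\tilde Q]$ is $L$-Lipschitz in the state, then with probability at least $1-\delta$,
$$\mathrm{Loss}\le 2H\Big(L\,\bar d_{\max}+Q_{\max}\sqrt{\ln(2M/\delta)/(2k)}\Big).\tag{1}$$
Here $Q_{\max}=\max\tilde Q$ can be of order $H$.

Throughout, $K$ denotes a large absolute constant whose value may change between statements.

## 3 Worst-Case Loss of DAC-MDPs

### 3.1 Neighborhood Bias

Let $\bar P_{s,a}=\frac1k\sum_{i\in kNN(s,a)}P_i$ be the expectation of the empirical model at $(s,a)$. Define
$$\eta=\sup\mathrm{TV}(\bar P_{s,a},P_{s,a}),\qquad \omega=\sup\big|(\bar P_{s,a}-P_{s,a})f\big|,\qquad \kappa=C\,(\sup\bar d-\inf\bar d).$$
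Since $P_{s,a}f=B[\tilde Q](s,a)$, we have $\omega\le L\,\bar d_{\max}$. Thus $\omega$ is the bias that the Lipschitz term in (1) bounds.

We call an instance *unbiased* if $\eta=\kappa=0$. Then $\omega=0$, and the cost does not affect the policy. All remaining error is sampling error. Tabular models are the unbiased instances in which each pair is the source of its own $k$ neighbors.

### 3.2 A Lower Bound Without Bias

**Theorem 3.1.** *Let $H$ be sufficiently large and $9H\le k\le H^2/\ln^7H$. There is a two-action instance in $\mathbb R^2$ with $\eta=0$ and $\ln N,\ln M=O(\ln^2H)$, in which every neighbor of every pair in $\mathcal X\times\mathcal A$ is at distance exactly $1$. With probability at least $1-1/H$, simultaneously for all $C\ge0$,*
$$\mathrm{Loss}\ \ge\ \frac1K\min\Big\{H,\ \frac{H^{5/2}}{k\ln^2H}\Big\}.$$

The loss is thus a constant fraction of the whole value range until $k\approx H^{3/2}/\ln^2H$. Because all neighbor distances are equal, inverse-distance weighting of the neighbors does not help.

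The set $\mathcal X$ in this instance is finite. With known mean rewards and $k$ separate draws for each pair, the same MDP would be solved with loss $\tilde O(\sqrt{H^3/k})$ (Zurek & Chen, 2024).

We do not claim that the data-dependent constant $L$ in (1) is small here. A higher-dimensional version of the instance does make the corresponding term for $Q^*$ negligible (Remark A.4).

### 3.3 A Matching Upper Bound

**Theorem 3.2.** *For any instance and any $\delta\in(0,1)$, let $p=\ln(8kM/\delta)$. With probability at least $1-\delta$,*
$$\mathrm{Loss}\le H(2\omega+\kappa)+K\ln(2k)\sqrt{1+\eta H}\,\bigg(\sqrt{\frac{H^3p}{k}}+\frac{H^{5/2}p}{k}\bigg).$$

**Corollary 3.3.** *For all $H\ge2$ and $k\ge1$, the worst-case expected loss over unbiased instances with $\ln M\le K\ln^2(2Hk)$ is*
$$\min\Big\{H,\ \sqrt{H^3/k}+H^{5/2}/k\Big\},$$
*up to a factor polynomial in $\ln(2Hk)$.*

### 3.4 The Lipschitz Hypothesis Alone

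With no assumption on $\eta$, Theorem 3.2 gives
$$\mathrm{Loss}\le H(2L\,\bar d_{\max}+\kappa)+K\ln(2k)\,H^2\sqrt{p/k}.\tag{2}$$
Indeed, put $x=H\sqrt{p/k}$. Since $\eta\le1$, the sampling term is $O(H\ln(2k)(x+x^2))$, and (2) is trivial when $x\ge1$. The power of $H$ in (2) cannot be reduced.

**Proposition 3.4.** *Let $k\ge4H^2$ and $\tau\in(0,1)$. There is a two-action instance in $\mathbb R$, with $\kappa=0$ and $N=O(k/\tau^2)$, such that with probability at least $0.9$, for every $C\ge0$,*
$$L\,\bar d_{\max}\le\tau\qquad\text{and}\qquad\mathrm{Loss}\ge \frac{H^2}{96\sqrt k}.$$

Appendix A contains all proofs.

## 4 The Hard Instance

The agent plays rounds of $m=\Theta(\ln H)$ coin tosses and pays a fee at each step. A toss changes the value of the state by $\pm G$. After a round, the agent may restart or may settle in a fee-free cycle of states. Settling at once is nearly optimal.

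The neighborhoods of the cycle contain the coins that came up $+$ during the round. If the dataset records one of them as $-$, the planner counts that outcome on every lap and prefers to restart. Inside the model, tosses always agree with the record, so the planner expects the next round to succeed. In the true MDP the tosses are fresh and rounds almost never succeed. The agent keeps paying fees for the whole horizon.

**Parameters.** Let
$$T=\lceil H\rceil,\quad m=\lceil5\ln(8T)\rceil,\quad J=\lceil3\sqrt T\rceil,\quad G=\min\Big\{\frac{\sqrt H}8,\frac{3km^2}H\Big\},\quad c=\frac{GH}{12km^2}.$$
The fee is therefore $c=\min\{H^{3/2}/(96km^2),\,1/4\}$.

**States.** Each state $s\in\mathcal X$ has an integer level $\ell(s)$ and a potential $\phi(s)=G\,\ell(s)$.

- For each $|\ell|<J+m$ there is a state $o_\ell$ at level $\ell$. It is an *exit* if $|\ell|\ge J$.
- If $|\ell|<J$, then $o_\ell$ is the *root* of a tree of depth $m$. Each internal node $v$ has children $v(i,+)$ and $v(i,-)$ for $i\in[k]$, at levels $\ell(v)+1$ and $\ell(v)-1$.
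- Each leaf $x$ is the first state of a cyclic *ring* $x=x_1,\dots,x_m$, all at level $\ell(x)$.

**Samples.** The actions are *go* and *restart*. We list the $k$ neighbors of each pair, and Lemma A.1 realizes the lists in the plane. Write $b(s)=(1-\gamma)\phi(s)$.

1. At an exit $s$, each action has $k$ deterministic samples that pay $b(s)$ and lead to $s$.
2. At any other state $s$, *restart* has $k$ deterministic samples that pay $b(s)-c$ and lead to $o_{\ell(s)}$.
3. At an internal node $v$, *go* has $k$ samples called *coins*. Coin $(v,i)$ pays $b(v)-c$ and leads to $v(i,+)$ or $v(i,-)$ with equal probability.
4. Suppose leaf $x$ has path $v_0,\dots,v_m=x$, with $v_t=v_{t-1}(i_t,\xi_t)$. Consider *go* at $s=x_t$.
   - If $\xi_t=-$, it has $k$ deterministic samples that pay $b(s)$ and lead to the next ring state.
   - If $\xi_t=+$, it *borrows* coin $(v_{t-1},i_t)$. Its other $k-1$ samples are deterministic, lead to the next ring state, and pay
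$$b(s)+\frac{\phi(s)-\phi(v_{t-1})+c-\gamma G}{k-1}.$$

Only coins are shared between pairs. The true law of each pair is defined to be the average of the laws of its $k$ neighbors, so $\eta=0$.

For large $H$ we have $|b|\le G(J+m)/H\le1/2$, and the fraction in item 4 is at most $(m+1)G/(k-1)\le1/2$ in absolute value. All rewards therefore lie in $[-1,1]$.

## 5 Related Work

**Averagers and Nearest Neighbors.** DAC-MDPs build on Gordon (1995), and the analysis behind (1) follows Pazis & Parr (2013). Shah & Xie (2018) and Zhao & Lai (2023) bound the error of nearest-neighbor estimates of $Q^*$. The offline method of Zhao & Lai is a DAC-MDP with $C=0$, studied under smoothness and ergodicity assumptions. We study the loss of the policy, make no mixing assumption, and take the sources as fixed.

**Planning in Empirical Models.** The tabular rate goes back to Azar et al. (2013). Cui & Yang (2020) and Wang et al. (2021) extend it, for accuracies up to $\sqrt H$, to transitions that are convex combinations of repeatedly sampled anchor pairs. An unbiased DAC-MDP resembles such a model with one sample per anchor and weights $1/k$. Singh & Yee (1994) analyze how a greedy policy can amplify value errors by a factor of $H$. Our instance produces nearly this amplification from sampling alone. We know of no earlier upper or lower bound that identifies the term $H^{5/2}/k$.

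**Offline Horizon Lower Bounds.** Xi & Xie (2026) prove an information-theoretic lower bound under function approximation with the same horizon exponent as Proposition 3.4. They also use a total-variance bound with Bellman residuals, of which (7) below is a version. Their lower bounds concern the leading term under different hypotheses. Theorem 3.1 concerns a setting where the leading term is already tabular.

**Algorithmic Stability.** High-probability bounds for uniformly stable algorithms are due to Feldman & Vondrák (2019) and Bousquet et al. (2020), and were sharpened by Nguyen-Cung & Nguyen (2026). A DAC-MDP is uniformly stable with parameter $O(H^2/k)$. Applying these results directly gives a loss term of order $H^3/k$. Lemma A.6 saves a factor $\sqrt H$ by replacing the range of $f$ with its standard deviation. Its proof uses the dyadic decomposition of Bousquet et al. and a two-copy reduction to random signs, as in Nguyen-Cung & Nguyen.

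## 6 Summary

Up to logarithms, the sampling term in the DAC-MDP guarantee is best possible under its own hypothesis. For unbiased neighborhoods it improves to $\sqrt{H^3/k}+H^{5/2}/k$ and no further. Our main example is asymptotic, has quasi-polynomial size, and places its sources adversarially. It remains open whether the same effect occurs with randomly placed sources, and whether another algorithm attains the tabular rate on all unbiased instances.

## A Appendix: Theoretical Proofs

### A.1 The Lower Bound

**Lemma A.1.** *The states and sources of Section 4 can be placed in $\mathbb R^2$ so that, for each pair in $\mathcal X\times\mathcal A$, its listed neighbors are at distance $1$ and all other sources with that action are farther.*

*Proof.* Group each internal node $v$ with the ring states that borrow its coins. Every remaining state forms a group alone, with all its samples at one point at distance $1$. Place the groups far apart.

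In the group of $v$, put $v$ at the origin and choose distinct unit vectors $w_0,\dots,w_k$. Put coin $(v,i)$ at $w_i$ and the restart samples of $v$ at $w_0$. For each state $s$ that borrows coin $i$, choose a different unit vector $w_s$ close to $w_i$. Put $s$ at $w_i+w_s$, and put all its deterministic samples at $w_i+2w_s$.

All listed neighbors are now at distance $1$. If $s'\ne s$ borrows the same coin, its deterministic samples are at distance $|2w_{s'}-w_s|>1$ from $s$.

As each $w_s$ tends to its $w_i$, every other unlisted distance within the group tends to $3$, to $|2w_i-w_j|$, or to $|2w_i-3w_j|$, with $j\ne i$. These limits exceed $1$. The distances therefore exceed $1$ when the $w_s$ are close enough. ∎

Each source has the law prescribed for its samples. At every other state-action pair in the plane, define the true law as the average over its neighbors. This agrees with Section 4 on $\mathcal X$, and all next states lie in $\mathcal X$.

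Since $\bar d=1$ on $\mathcal X\times\mathcal A$, the cost shifts $\tilde Q$ there by a constant. We may take $C=0$.

We now use potential shaping (Ng et al., 1999). In either the true MDP or the DAC-MDP, telescoping gives
$$V^\pi(s)-\phi(s)=\mathbb E\sum_{t\ge0}\gamma^t\big(r_t+\gamma\phi(s_{t+1})-\phi(s_t)\big).$$
Let $\bar\xi_v$ be the mean recorded sign of the coins of $v$. Substituting the rewards of Section 4 gives these expected shaped rewards.

| Pair | True MDP | DAC-MDP |
|---|---|---|
| *restart* at a non-exit | $-c$ | $-c$ |
| *go* at an internal node $v$ | $-c$ | $-c+\gamma G\bar\xi_v$ |
| *go* at a borrowing state | $-\gamma G/k$ | $0$ if its coin is recorded $+$, otherwise $-2\gamma G/k$ |
| all other pairs | $0$ | $0$ |

Let $\mathcal G$ be the event that $|\bar\xi_v|\le c/G=H/(12km^2)$ for every internal node $v$. By Hoeffding's inequality,
$$\Pr(\mathcal G^c)\le 4J(2k)^m\exp\Big(-\frac{H^2}{288\,km^4}\Big)\le\exp\big(O(\ln^2H)-\Omega(\ln^3H)\big)\le\frac1H .$$
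On $\mathcal G$, every entry of the table is nonpositive, and the entries at internal nodes are at least $-2c$. Also, at least $2/5$ of the coins of each node are recorded $-$.

Call a leaf and its ring *confirmed* if every coin borrowed by the ring is recorded $+$.

**Lemma A.2.** *On $\mathcal G$, the policy $\tilde\pi$ restarts at some state of every unconfirmed ring.*

*Proof.* Let $W=\tilde V-\phi$. Consider the policy that always chooses *go*, run in the DAC-MDP from a root. It follows recorded outcomes, so every ring it enters is confirmed and has shaped reward zero.

At each ring step, it returns to the tree with probability at most $1/k$, again at a node whose path agrees with the record. Each passage through the tree costs at most $2cm$. Hence
$$W(o_\ell)\ge-2cm(1+H/k)\ge-4cm$$
at every root, while $W=0$ at exits. Since restarting costs $c$, we obtain $W\ge-5cm$ on all of $\mathcal X$.

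Suppose $\tilde\pi$ chooses *go* throughout an unconfirmed ring. Start at a state $s$ of that ring whose coin is recorded $-$. The model completes $n$ laps with probability at least $(1-1/k)^{nm}$. Put $\alpha=\gamma(1-1/k)$, so that $1-\alpha^m\le2m/H$. All shaped rewards are nonpositive, and therefore
$$W(s)\le-\frac{2\gamma G}{k}\sum_{n\ge0}\alpha^{nm}\le-\frac{\gamma GH}{km}=-12\gamma cm\le-6cm .$$
This contradicts $W\ge-5cm$. ∎

**Proof of Theorem 3.1.** Fix a dataset in $\mathcal G$ and start at $o_0$, where $\phi=0$.

First consider always choosing *go* in the true MDP. This pays at most $cm(1+H/k)\le2cm$ in tree fees and at most $GH/k=12cm^2$ at borrowing states. Hence $V^*(o_0)\ge-14cm^2$.

Now run $\tilde\pi$ in the true MDP. A step can be simulated by picking a uniform neighbor and drawing a fresh outcome from its law. Couple this process to a modified one in which ring states always pick a deterministic neighbor. Consider three bad events in the first $T$ steps.

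1. *The two processes differ.* This has probability at most $T/k\le1/8$.
2. *The modified process reaches a level with $|\ell|\ge J$.* Its level is a martingale with increments bounded by $1$. Kolmogorov's inequality bounds the probability by $T/J^2\le1/9$.
3. *The modified process enters a confirmed ring.* This requires $m$ consecutive *go* steps from a root. Each such step has conditional probability at least $\frac25\cdot\frac12$ of picking a coin recorded $-$ and drawing $+$, which makes the leaf unconfirmed. A union bound over starting times gives probability at most $T(4/5)^m\le1/8$.

With probability at least $1/2$, none of these occurs. The only steps without a fee are then *go* steps in unconfirmed rings. By Lemma A.2, each visit to a ring has fewer than $m$ such steps, and it is preceded by $m$ paid steps.

Paid steps therefore carry at least half of the discounted weight $\sum_{t<T}\gamma^t\ge(1-1/e)H$. All expected shaped rewards are nonpositive, so $V^{\tilde\pi}(o_0)\le-0.15\,cH$. For large $H$,
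$$\mathrm{Loss}\ge0.15\,cH-14cm^2\ge\frac{cH}8=\min\Big\{\frac{H^{5/2}}{768\,km^2},\ \frac H{32}\Big\}.$$
Finally, $m=O(\ln H)$, and $M\le2|\mathcal X|$ and $N\le2k|\mathcal X|$ with $|\mathcal X|=O(Jm(2k)^m)$. ∎

**Remark A.3 (no bias at the sources either).** The identity $\bar P_{s,a}=P_{s,a}$ can be made to hold on the entire plane. In Lemma A.1, choose a unit vector $t_i\perp w_i$ and require $t_i\cdot w_s\le0$. Add $k$ independent samples with the law of coin $i$ at $w_i+\epsilon t_i$. For each borrowing state $s$, add $k$ copies of its deterministic *go* sample at $w_i+(2+\epsilon)w_s$.

For small $\epsilon$, the new sources are farther than $1$ from every state of $\mathcal X$, so the proof is unchanged. Every source now has only neighbors that share its law.

**Remark A.4 (smooth $Q^*$).** For $C=0$, the same neighbor lists have another embedding. In each group use orthonormal vectors $w_i,w_s,w_s'$. Put $v$ at $0$ and coin $i$ at $w_i/k$. Put a state $s$ that borrows coin $i$ at $w_i/k+(w_i+\sqrt3w_s)/2$. Put the deterministic samples of every state $s$ at $s+w'_s/k$. A borrowed coin is at distance $1$, other listed neighbors are at distance $1/k$, and unlisted sources with the same action are farther than every listed one. Thus $\bar d_{\max}\le2/k$.

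Let $\mathcal S$ consist of $\mathcal X$ and the source points. At a source point, an unsampled action behaves as it does at the state that owns the point, where $v$ owns its coins.

By symmetry in $i$, the function $Q^*(\cdot,a)$ takes the same value at $v$ and at its coins. The always-*go* bound gives $|V^*-\phi|\le14cm^2\le G$ on $\mathcal X$, so $Q^*$ varies by $O(mG)$ within a group. A state and its deterministic source point differ only through one neighbor of weight $1/k$, so their $Q^*$ values differ by $O(mG/k)$. Points with different owners are at least $1/2$ apart, and the groups can be arbitrarily far apart.

Hence $Q^*$ has Lipschitz constant $L^*=O(mG)$. The term $HL^*\bar d_{\max}=O(H^{3/2}\ln H/k)$ is polynomially smaller than the loss.

### A.2 The Upper Bound

Write $f_z$ for the function $f$ computed from the outcomes $z=(z_1,\dots,z_N)$. Let $\beta=H/k$.

**Lemma A.5.** *If $z$ and $z'$ differ only in coordinate $j$, then*
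$$\|f_z-f_{z'}\|_\infty\le\beta\,|f_z(z_j)-f_z(z_j')|.\tag{3}$$

*Proof.* Apply the DAC-MDP Bellman operator of $z'$ to the solution $\tilde Q_z$. Each entry changes by at most $|f_z(z_j)-f_z(z'_j)|/k$. The operator is a $\gamma$-contraction, so its fixed point is within $H$ times this amount of $\tilde Q_z$. ∎

We use the following inequality (Rio, 2009, Theorem 2.1). For martingale differences $X_j$ and $p\ge2$,
$$\Big\|\sum_jX_j\Big\|_p^2\le(p-1)\sum_j\|X_j\|_p^2.\tag{4}$$
We also use Markov's inequality in the form $\Pr(|X|>e\|X\|_p)\le e^{-p}$.

**Lemma A.6.** *Let $Z_1,\dots,Z_n$ be independent with laws $P_i$. Suppose the functions $f_z$ take values in an interval of length $R$ and satisfy (3). Let $p\ge2$, and assume $\lambda:=\beta\sqrt{np}\le1/60$. Put $\sigma^2=\sum_i\mathrm{Var}_{P_i}(f_Z)$. With probability at least $1-7e^{-p}$,*
$$\Big|\sum_i\big(f_Z(Z_i)-P_if_Z\big)\Big|\le K\ln(2n)\,\big(\sigma\sqrt p+Rp\big).$$

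*Proof.* Draw independent $Y_i^+,Y_i^-\sim P_i$ and uniform signs $\varepsilon_i$. Set $Z_i=Y_i^{\varepsilon_i}$ and $Z_i'=Y_i^{-\varepsilon_i}$, so that $Z'$ is an independent copy of $Z$. Write $f_\varepsilon=f_Z$, and note that $f_{-\varepsilon}=f_{Z'}$.

Expectations and $L_p$ norms below are over $\varepsilon$ with $Y$ fixed. The operator $\mathbb E_I$ averages over the signs in $I$, and $|\cdot|_2$ is the Euclidean norm. Define
$$D_i=f_\varepsilon(Y_i^+)-f_\varepsilon(Y_i^-),\qquad S_I^2=\sum_{j\in I}\|D_j\|_p^2,\qquad S=S_{[n]}.$$

Let $F(\varepsilon)=\mu f_\varepsilon-\mu'f_\varepsilon$, where $\mu,\mu'$ are probability measures that do not depend on $\varepsilon$. Each $D_i$ has this form. By (3), flipping $\varepsilon_j$ changes $F$ by at most $2\beta|D_j|$. Hence $|F-\mathbb E_jF|\le\beta|D_j|$. Averaging out the signs in $I$ one at a time and applying (4) gives
$$\|F-\mathbb E_IF\|_p\le\beta\sqrt p\,S_I.\tag{5}$$

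*Step 1: the symmetrized sum.* Decompose
$$D_i=(D_i-\mathbb E_iD_i)+(\mathbb E_iD_i-\mathbb ED_i)+\mathbb ED_i .$$
In $\|\sum_i\varepsilon_iD_i\|_p$, the first part contributes at most $\beta\sqrt n\,S\le S$. By (4), the last contributes at most $\sqrt p\,S$.

For the middle part, take nested dyadic partitions of $[n]$, passing from singletons to $[n]$ in $\lceil\log_2n\rceil$ steps. For a cell $I$ with parent $I^+$, let
$$A_I=\sum_{i\in I}\varepsilon_i\,\mathbb E_I\big(D_i-\mathbb E_{I^+}D_i\big).$$
The middle part of the sum telescopes to $\sum_IA_I$. The coefficients in $A_I$ do not depend on the signs in $I$. Thus (4) and (5) give $\|A_I\|_p\le p\beta\sqrt{|I|}\,S_{I^+}$.

Each parent has at most two children. By Cauchy–Schwarz, one level contributes at most $p\beta\sqrt{2n}\,S\le\sqrt p\,S$. Except with probability $e^{-p}$, we therefore have
$$\Big|\sum_i\varepsilon_iD_i\Big|\le e\big(\lceil\log_2n\rceil+2\big)\sqrt p\,S.$$

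*Step 2: bounding $S$ by $\sigma$.* By (5), $S\le|\mathbb ED|_2+\lambda S$. By (5) and Minkowski's inequality in $L_{p/2}$, the variable $|D-\mathbb ED|_2$ has $L_p$ norm at most $\lambda S$. Except with probability $e^{-p}$, it follows that
$$S\le|D|_2+4\lambda S.$$

Define $g_i=f_\varepsilon-P_if_\varepsilon$, $g_i'=f_{-\varepsilon}-P_if_{-\varepsilon}$ and $h_i=g_i-g_i'$. Then
$$\varepsilon_iD_i=g_i'(Z_i)+h_i(Z_i)-g_i(Z_i').$$
At any outcome $y$ that does not depend on $\varepsilon$, (5) gives $\|h_i(y)\|_p\le2\beta\sqrt p\,S$. Let
$$U^2=\sum_i\Big(h_i(Y_i^+)^2+h_i(Y_i^-)^2+P_ih_i^2\Big).$$
Minkowski's inequality gives $\|U\|_p\le\sqrt{12}\,\lambda S$. Thus $U\le10\lambda S$ except with probability $e^{-p}$.

Independent variables $X_i\in[0,R^2]$ satisfy $\sum X_i\le2\sum\mathbb EX_i+R^2p$ except with probability $e^{-p}$, by Chernoff's bound. We now drop the conditioning on $Y$. Apply this bound once given $Z$, which fixes the $g_i$, and once given $Z'$, which fixes the $g_i'$. Since $(\sum_iP_ig_i'^2)^{1/2}\le\sigma+U$, we get
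$$\Big(\sum_ig_i(Z_i')^2\Big)^{1/2}\le\sqrt2\,\sigma+R\sqrt p,\qquad\Big(\sum_ig_i'(Z_i)^2\Big)^{1/2}\le\sqrt2(\sigma+U)+R\sqrt p.$$
Together these give $S\le3\sigma+2R\sqrt p+29\lambda S$. Since $\lambda\le1/60$, we conclude that $S\le6\sigma+4R\sqrt p$.

*Step 3: removing the copy.* We have
$$\sum_i\big(f_Z(Z_i)-P_if_Z\big)=\sum_i\varepsilon_iD_i+\sum_ig_i(Z_i').$$
Given $Z$, Bernstein's inequality bounds the last sum in absolute value by $\sigma\sqrt{2p}+Rp$, except with probability $2e^{-p}$. The failure probabilities total $7e^{-p}$. ∎

**Proof of Theorem 3.2.** Let
$$\zeta=K_1\ln(2k)\big(\sqrt{p/k}+Hp/k\big),$$
where $K_1$ is a large absolute constant. Since $\mathrm{Loss}\le2H$, we may assume $\kappa\le2$ and $\zeta\sqrt H\le1$.

Subtract a constant from the cost so that it lies in $[-\kappa/2,\kappa/2]$. This changes neither $\tilde\pi$ nor $\omega$. Now $|\tilde V|\le2H$ and $|f|\le2H$ for every dataset.

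*Step 1: one-step noise.* Define
$$\nu(s,a)=\frac1k\sum_{i\in kNN(s,a)}\big(f(Z_i)-P_if\big),\qquad\bar\sigma^2(s,a)=\frac1k\sum_{i\in kNN(s,a)}\mathrm{Var}_{P_i}(f).$$
Split each neighborhood into $q$ blocks of size at most $\lfloor k^2/(3600H^2p)\rfloor$. This size is at least $1$ because $\zeta\le1$. We can take $q\le\min\{k,\,1+7200H^2p/k\}$.

Apply Lemma A.6 to each block, with $R=4H$, conditionally on all outcomes outside it. There are at most $kM$ blocks, so all the bounds hold with probability at least $1-\delta$. Summing over blocks and using Cauchy–Schwarz gives, for every pair,
$$|\nu|\le K\ln(2k)\Big(\bar\sigma\sqrt{pq/k}+4Hpq/k\Big)\le\zeta\bar\sigma+\zeta^2H.\tag{6}$$
Fix a dataset that satisfies (6). We may assume $\omega\le1$, as otherwise the claim is trivial.

*Step 2: total variance.* Fix a start state $s_0$ and any policy $\pi$. Write $\langle u\rangle=\mathbb E^\pi\sum_t\gamma^tu(s_t,a_t)$ for discounted sums in the true MDP. Define the Bellman residual and the action gap by
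$$\rho(s,a)=\tilde Q(s,a)-P_{s,a}f,\qquad\Delta(s,a)=\tilde V(s)-\tilde Q(s,a)\ge0 .$$
The residual is the sum of $\nu$, the bias $(\bar P_{s,a}-P_{s,a})f$, and minus the centered cost. Hence $|\rho|\le|\nu|+\omega+\kappa/2$.

Telescoping gives $\langle\rho+\Delta\rangle=\tilde V(s_0)-V^\pi(s_0)\le3H$. In particular, $\langle\Delta\rangle\le3H+\langle|\rho|\rangle$.

We have $f(r,s')^2\le\gamma\tilde V(s')^2+5H$ and $P_{s,a}f=\tilde V(s)-\rho-\Delta$. Therefore
$$\mathrm{Var}_{P_{s,a}}(f)\le\gamma\,\mathbb E\big[\tilde V(s')^2\mid s,a\big]-\tilde V(s)^2+5H+4H(|\rho|+\Delta).$$
In a discounted sum, the first two terms telescope to $-\tilde V(s_0)^2\le0$. So
$$\langle\mathrm{Var}_P(f)\rangle\le17H^2+8H\langle|\rho|\rangle.\tag{7}$$

*Step 3: closing the inequality.* By the definition of $\eta$,
$$\bar\sigma^2\le\bar P_{s,a}\big[(f-P_{s,a}f)^2\big]\le\mathrm{Var}_{P_{s,a}}(f)+16H^2\eta .$$
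Let $\mathcal E=\langle|\nu|\rangle$. Since $|\rho|\le|\nu|+2$, (7) gives $\langle\bar\sigma^2\rangle\le33H^2(1+\eta H)+8H\mathcal E$. By (6) and Cauchy–Schwarz,
$$\mathcal E\le\zeta\sqrt{H\langle\bar\sigma^2\rangle}+\zeta^2H^2\le6\zeta\sqrt{H^3(1+\eta H)}+\tfrac12\mathcal E+5\zeta^2H^2 .$$
Because $\zeta\sqrt H\le1$, this implies $\mathcal E\le22\,\zeta\sqrt{H^3(1+\eta H)}$ for every policy and start state.

Finally, $\Delta=0$ along $\tilde\pi$, and $\Delta\ge0$ along any $\pi$. Hence
$$V^\pi(s_0)-V^{\tilde\pi}(s_0)\le\langle\rho\rangle_{\tilde\pi}-\langle\rho\rangle_\pi\le H(2\omega+\kappa)+44\,\zeta\sqrt{H^3(1+\eta H)}.$$
Taking the supremum over $\pi$ and $s_0$ completes the proof. ∎

### A.3 Remaining Proofs

**Proof of Corollary 3.3.** The upper bound follows from Theorem 3.2 with $\delta=1/(Hk)$ and from $\mathrm{Loss}\le2H$.

For the term $\min\{H,\sqrt{H^3/k}\}$ we use a standard tabular example, in the style of Azar et al. (2013). Let $v(q)=1/(1-\gamma+\gamma q)$ and $\theta=\min\{1/2,\sqrt{H/k}\}$. At one state, action 1 pays $1$ and stays, except that with probability $1/H$ it moves to an absorbing state with reward $0$. Action 2 always stays and pays $(1-\gamma)\,v((1-\theta)/H)$.

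The planner chooses action 1 if it records fewer than $(1-\theta)k/H$ absorptions. It then loses
$$v\big((1-\theta)/H\big)-v(1/H)\ge\gamma\theta H/4.$$
This event has probability bounded below by an absolute constant. If $k/H$ exceeds a large constant, this follows from the Berry–Esseen theorem, since the threshold is at most $\sqrt2$ standard deviations below the mean. Otherwise, no absorption is recorded with probability at least $4^{-k/H}$.

Theorem 3.1 supplies the other term within its range. Outside that range the tabular example suffices:

- If $k<9H$, it already gives $\Omega(H)$.
- If $k>H^2/\ln^7H$, then $H^{5/2}/k\le\sqrt{H^3/k}\,\ln^{7/2}H$.
- If $H$ is bounded, then $H^{5/2}/k=O(\sqrt{H^3/k})$. ∎

**Proof of Proposition 3.4.** Let $\mathcal X$ consist of states $x_1,\dots,x_n$ and three absorbing states with rewards $-1$, $0$ and $1$. Give each state a twin at distance $1$ that carries $k$ samples of each action. Let $\mathcal S$ consist of these couples, placed far apart on the line. The cost is constant on $\mathcal X$ and shifts $B[\tilde Q]$ by a constant, so we take $C=0$.

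The twin of an absorbing state has the same outcome as that state. Let $\alpha=\gamma H/(2\sqrt k)$. At the twin of $x_j$:

- action 1 pays $0$ and moves to the absorbing state with reward $+1$ or $-1$, with equal probability;
- action 2 pays $-\alpha$ and moves to the absorbing state with reward $0$.

Thus $\tilde V(x_j)=\max\{\gamma H\bar\xi_j,-\alpha\}$, where $\bar\xi_j$ is a mean of $k$ uniform signs. These values are independent and identically distributed. Their mean $\mu$ lies in $[0,H/\sqrt k]$, and their variance is at most $H^2/k$.

At $x_j$ itself, both actions move to a uniformly random $x_{j'}$. Action 1 pays $-\gamma\mu$, and action 2 pays $-\gamma\mu-\alpha$. These rewards lie in $[-1,1]$ because $k\ge4H^2$.

For either action, $B[\tilde Q]$ differs between $x_j$ and its twin by $\gamma\big(\frac1n\sum_{j'}\tilde V(x_{j'})-\mu\big)$. By Chebyshev's inequality, this is at most $5H/\sqrt{nk}$ in absolute value with probability at least $24/25$. Take $n=\lceil K/\tau^2\rceil$ and separate the couples by at least $2H/\tau$. On this event, $L\,\bar d_{\max}\le\tau$.

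By the Paley–Zygmund inequality and symmetry, $\Pr\big(\bar\xi_j<-1/(2\sqrt k)\big)\ge3/32$. With probability at least $0.99$, the planner therefore chooses action 2 at no fewer than $n/12$ of the states $x_j$. Action 1 is optimal at all of them, so
$$\mathrm{Loss}\ge\frac{\gamma H\alpha}{12}\ge\frac{H^2}{96\sqrt k}.\qquad∎$$
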